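# Equivalence of General Secret Sharing and Symmetric Private Information Retrieval with Polynomial Upload and Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Hayashi converted every *linear* non-perfect secret sharing (NSS) protocol into a symmetric private information retrieval (SPIR) protocol with the same access structure and rate. We remove linearity and keep the queries polynomial in the number $f$ of files, at the price of an arbitrarily small error probability. As in their model, the user follows the protocol.

1) For every NSS protocol with perfect secrecy and every $\epsilon>0$, we construct SPIR protocols with the same access structure, the same alphabets, perfect user and server secrecy, and additional error at most $\epsilon$. Upload and running time are polynomial in $f$. The exponent depends on the NSS protocol and on $\epsilon$.

2) Consequently, every rate below the NSS capacity is achieved in polynomial time, with exponentially small error and files of length polynomial in $f$, even when the upload is counted.

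3) The error in 1) cannot be removed. For a three-server threshold structure with ten-letter files and answers, the minimum upload of zero-error SPIR is $2^{\Theta(f)}$.

The main tool is a structure theorem: every NSS protocol with perfect secrecy is a limit of triangular protocols.

## I. Introduction

### A. Secret Sharing and Symmetric Private Information Retrieval

In non-perfect secret sharing (NSS), a secret is split into $n$ shares. Sets in a collection $\mathfrak A$ can recover it, and sets in a collection $\mathfrak B$ learn nothing about it.

In private information retrieval (PIR) [1], a user fetches one of $f$ files replicated on $n$ servers. The answers of any set in $\mathfrak A$ must suffice, and no set in $\mathfrak B$ may learn which file is wanted. Symmetric PIR (SPIR) [2], [3] also hides the other files from the user. The rate of a protocol is the length of the secret or file divided by the total length of the shares or answers.

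Song and Hayashi [4] showed that every SPIR protocol gives an NSS protocol of the same rate. They proved the converse for linear protocols, with queries of length $O(f)$. They identified user secrecy as the obstacle to going beyond linearity. The restriction matters, because for some access structures nonlinear secret sharing has a strictly better rate than linear secret sharing (see [5] and Section VIII).

If query length is ignored, the obstacle has an elementary solution. The user can secret-share the whole truth table of the function that selects the desired file (Remark 1). That table has one row for each possible content of the database. The user then needs time exponential in $f$, and the upload becomes negligible only for files of length exponential in $f$.

The substantial question is therefore whether general secret sharing gives SPIR that is efficient in $f$, as linear secret sharing does. The upload of rate-optimal retrieval has been studied for non-colluding servers [6], [7], where linear protocols are already optimal. Function secret sharing [8] compresses shared truth tables, and it has been extended to general access structures through linear schemes [9]. The download rate of the related homomorphic secret sharing is studied in [10]. We know of no earlier construction with subexponential queries that starts from an arbitrary secret sharing protocol.

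### B. Main Results

Our first result answers the question affirmatively when a small error is allowed (Theorem 3). Any NSS protocol with perfect secrecy gives SPIR protocols with polynomial upload and running time. The alphabets, and hence the rate, are unchanged. Both secrecy conditions hold perfectly, and the error grows by an arbitrarily small $\epsilon$.

It follows that the NSS capacity determines the optimal *total* communication of SPIR with vanishing error, already for files of polynomial length (Corollary 1). On one access structure, this yields polynomial-time SPIR whose total communication is smaller than the download of every linear protocol (Corollary 2).

Our second result shows that an alphabet-preserving conversion must choose between error and exponential upload (Theorem 4). Take three non-colluding servers, any two of which must suffice, and let files and answers have ten possible values. Zero-error SPIR exists, but its minimum upload is $2^{\Theta(f)}$. With any fixed positive error, polynomial upload suffices.

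| Conversion from NSS to SPIR with the same alphabets | Added error | Upload |
|---|---|---|
| Linear NSS [4] | $0$ | $O(f)$ |
| General NSS, Theorem 3 | any $\epsilon>0$ | $f^{O(1)}$ |
| General NSS in the worst case, Theorem 4 | $0$ | $2^{\Theta(f)}$ |

These statements concern growth in $f$ for a fixed NSS protocol and fixed $\epsilon$. The exponent that we obtain is very large. The servers' shared randomness is independent of $f$, but, unlike in [4], it exceeds the randomness of the original dealer.

### C. Basic Idea in the Conversion

In a linear protocol, a forbidden set sees a change of the secret as a translation of the dealer's randomness. We call a protocol *triangular* if such a set instead sees each random bit shifted by an arbitrary function of the earlier bits.

Triangularity suffices for user secrecy. The user replaces the $i$-th random bit by a random polynomial of degree $2^{i-1}$ in the files. Each polynomial then absorbs the shift caused by the desired file and the earlier polynomials.

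It remains to show that triangular protocols are dense among all protocols. The share distributions of two secrets differ by a combination of signed cubes. Exchanging the even and odd vertices of a cube looks like a translation to every forbidden set. We can therefore move a small amount of probability along a cube without losing triangularity. Repeating this step reaches any target.

Several ingredients have precedents.

- Signed cubes are the classical generators of signed designs with zero marginals [11].
- Forster and Wolf [12] approximated all bipartite non-signalling correlations by repeated use of XOR correlations, although exact simulation is impossible [13]. Our density theorem is in the same spirit, but it concerns a dealer and an arbitrary collection of forbidden sets.
- Our lower bound is modelled on the doubly exponential growth of relatively free groups in non-nilpotent varieties [14].

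### D. Organization

Section II gives the definitions and Section III states the results. Sections IV and V prove the two steps of the conversion. Section VI proves the equivalence and its consequence for capacity. Section VII proves the lower bound. Section VIII gives examples, and Section IX concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$, $z_B=(z_j)_{j\in B}$ and $y_{<i}=(y_1,\dots,y_{i-1})$. All alphabets are finite, and logarithms are binary. The point mass at $z$ is $\delta_z$. Distance between distributions means total variation distance.

## II. Formal Definitions

An *access structure* is a pair of disjoint collections $\mathfrak A,\mathfrak B\subseteq 2^{[n]}$. The collection $\mathfrak A$ is closed under supersets and contains $[n]$. The collection $\mathfrak B$ is closed under subsets and contains $\emptyset$.

By *alphabets* we mean a set $\mathcal M$ of size $m\ge2$, with a distinguished element $0$, and sets $\mathcal S_1,\dots,\mathcal S_n$. We put $\mathcal S=\prod_j\mathcal S_j$. A protocol with these alphabets has *rate* $\log m/\sum_j\log|\mathcal S_j|$.

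### A. Symmetric private information retrieval

**Definition 1 (SPIR).** Every server holds the files $x\in\mathcal M^f$, where $f\ge2$. The servers share a uniform seed $U$ that the user does not know. The user has an index $k\in[f]$ and independent uniform randomness $R$, and sends $Q_j(k,R)\in\mathcal Q_j$ to server $j$. That server returns $D_j=g_j(Q_j,x,U)\in\mathcal S_j$. We require two secrecy conditions.

- **User secrecy.** For each $B\in\mathfrak B$, the distribution of $Q_B(k,R)$ does not depend on $k$.
- **Server secrecy.** For each $k$ and each value $r$ of $R$, the distribution of $(D_1,\dots,D_n)$ depends on $x$ only through $x_k$.

The protocol has *error at most $\alpha$* if, for each $k$, $r$ and $A\in\mathfrak A$, some decoder recovers $x_k$ from $D_A$ with probability at least $1-\alpha$ for every $x$. The *upload* is $\sum_j\log|\mathcal Q_j|$, and the *download* is $\sum_j\log|\mathcal S_j|$.

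These conditions imply security $(\alpha,0,0)$ in the sense of [4]. For $\alpha=0$ they are equivalent to the complete security defined there. Indeed, the desired file is then a function of the answers, so it may be adjoined to them in the server secrecy condition of [4].

### B. Non-perfect secret sharing

**Definition 2 (NSS).** An NSS protocol is a map $\Sigma:\mathcal M\times\mathcal U\to\mathcal S$. Its *share distribution* $P_\ell$ is the distribution of $\Sigma(\ell,U)$ for uniform $U\in\mathcal U$. We require **perfect secrecy**: for each $B\in\mathfrak B$, the $B$-marginal of $P_\ell$ does not depend on $\ell$.

The protocol has *error at most $\alpha$* if, for each $A\in\mathfrak A$, some decoder recovers $\ell$ from $\Sigma_A(\ell,U)$ with probability at least $1-\alpha$ for every $\ell$.

### C. Triangular secret sharing

A map $\sigma:\mathbb F_2^s\to\mathbb F_2^s$ is *triangular* if $\sigma(y)_i=y_i+\tau_i(y_{<i})$ for some functions $\tau_1,\dots,\tau_s$. Every triangular map is a bijection.

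**Definition 3 (Triangular NSS).** A map $\Sigma:\mathcal M\times\mathbb F_2^s\to\mathcal S$ is a *triangular NSS protocol* if the following holds. For each $B\in\mathfrak B$, there are a function $\psi_B$ and triangular maps $\sigma_{B,\ell}$, $\ell\in\mathcal M$, such that
$$\Sigma_B(\ell,y)=\psi_B\big(\sigma_{B,\ell}(y)\big)\qquad\text{for all }\ell,y.\tag{1}$$

Condition (1) implies perfect secrecy, because $\psi_B$ does not depend on $\ell$ and $\sigma_{B,\ell}$ is a bijection.

## III. Main Results

The access structure is arbitrary except in Theorem 4.

### A. Conversion from NSS to triangular NSS

**Theorem 1.** *Let $(P_\ell)$ be the share distributions of an NSS protocol, and let $\epsilon>0$. There is a triangular NSS protocol with the same alphabets whose share distribution is within distance $\epsilon$ of $P_\ell$ for every $\ell$.*

The proof is in Section IV.

### B. Conversion from triangular NSS to SPIR

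Every function $\mathcal M^f\to\mathbb F_2$ has a unique expansion in the monomials
$$\prod_{i\in I}\mathbf 1[x_i=a_i],\qquad I\subseteq[f],\quad a_i\in\mathcal M\setminus\{0\}.$$
Let $\mathcal P_d$ be the span of the monomials with $|I|\le d$. Its dimension is at most $(mf)^d$.

We have $\mathcal P_d\,\mathcal P_{d'}\subseteq\mathcal P_{d+d'}$, and every function of a single $x_k$ lies in $\mathcal P_1$. Expanding a function multilinearly in its binary arguments therefore gives
$$F_i\in\mathcal P_{d_i}\ (i\le t)\quad\Longrightarrow\quad \varphi(x_k,F_1,\dots,F_t)\in\mathcal P_{1+d_1+\dots+d_t}\tag{2}$$
for every $\mathbb F_2$-valued function $\varphi$.

**Protocol 1.** Let $\Sigma$ be a triangular NSS protocol with $s$ random bits. Fix a binary encoding of each $\mathcal S_j$.

- **Randomness.** The seed $U$ is uniform in $\mathbb F_2^s$. The user's randomness $R$ consists of independent uniform elements $R_{i,p}\in\mathcal P_{2^{i-1}}$, for $i\in[s]$ and $p\in\mathbb F_2^{i-1}$.
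- **Query.** Define $Y^R(x,u)\in\mathbb F_2^s$ and $F_j(x,u)\in\mathcal S_j$ by
$$Y^R(x,u)_i=u_i+R_{i,u_{<i}}(x),\qquad F_j(x,u)=\Sigma_j\big(x_k,Y^R(x,u)\big).$$
For every $u$, the user sends to server $j$ the monomial expansion of each bit of the function $F_j(\cdot,u)$.
- **Answer.** Server $j$ returns $F_j(x,U)$.

**Theorem 2.** *Let $\Sigma$ be a triangular NSS protocol with $s$ random bits, share distributions $(P_\ell)$ and error at most $\alpha$. For every $f\ge2$, Protocol 1 is a SPIR protocol with the same alphabets and error at most $\alpha$. Its answers have distribution exactly $P_{x_k}$. Its upload is at most*
$$2^s(mf)^{2^s}\sum_j\lceil\log|\mathcal S_j|\rceil,$$
*and for fixed $\Sigma$ all parties run in time polynomial in $f$.*

The proof is in Section V.

### C. Equivalence of NSS, triangular NSS, and SPIR with polynomial upload

**Theorem 3.** *Fix an access structure, alphabets, and $\alpha>0$. The following are equivalent.*

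*(a) There is an NSS protocol with error less than $\alpha$.*

*(b) There is a triangular NSS protocol with error less than $\alpha$.*

*(c) There is a family of SPIR protocols, one for each $f\ge2$, with error less than $\alpha$, seed length independent of $f$, and upload and running time polynomial in $f$.*

*(d) For some $f\ge2$, there is a SPIR protocol with error less than $\alpha$.*

Let $C_{\rm NSS}$ be the supremum of all $\varrho$ for which there are NSS protocols of rate at least $\varrho$ and arbitrarily small error. It is at least the zero-error NSS capacity considered in [4]. Define $C^{(f)}_{\rm SPIR}$ in the same way for SPIR with $f$ files, with no restriction on the upload.

**Corollary 1.** *We have $C^{(f)}_{\rm SPIR}=C_{\rm NSS}$ for all $f\ge2$. Moreover, for every $\varrho$ with $0<\varrho<C_{\rm NSS}$, there are $c,\zeta>0$ such that the following hold for all $f\ge2$ and all integers $L\ge f^c$.*

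*(i) There is a SPIR protocol for $f$ files of $L$ bits whose upload plus download is at most $L/\varrho$. Its error is at most $2^{-\zeta L}$, and it runs in time polynomial in $L$.*

*(ii) The same communication is possible with zero error and perfect user secrecy, if server secrecy is relaxed as follows. For each $(k,r)$, the answers are within distance $2^{-\zeta L}$ of a distribution that depends only on $x_k$. In this variant the servers' running time is not bounded polynomially.*

Theorem 3 and Corollary 1 are proved in Section VI.

### D. Upload cost of zero error

**Remark 1 (The truth-table conversion).** Any NSS protocol $\Sigma$ gives a SPIR protocol with the same alphabets, no added error, and upload $O(m^f)$. For every $x\in\mathcal M^f$, the user draws an independent uniform permutation $\phi_x$ of $\mathcal U$. Server $j$ receives the table $F_j(x,u)=\Sigma_j(x_k,\phi_x(u))$ and returns $F_j(x,U)$.

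The answers have distribution $P_{x_k}$. For $B\in\mathfrak B$, the rows $F_B(x,\cdot)$ are independent uniform arrangements of one multiset. By perfect secrecy this multiset does not depend on the secret, so user secrecy holds.

Without added error, exponential upload is unavoidable in general.

**Theorem 4.** *Let $n=3$, $\mathfrak A=\{A:|A|\ge2\}$ and $\mathfrak B=\{B:|B|\le1\}$. Let $|\mathcal M|=|\mathcal S_1|=|\mathcal S_2|=|\mathcal S_3|=10$.*

*(i) A zero-error NSS protocol exists. Hence zero-error SPIR is possible with upload $O(10^f)$, and any fixed positive error is possible with upload polynomial in $f$.*

*(ii) Every zero-error SPIR protocol has upload at least $\big((3/2)^{f-1}-1\big)\log3$.*

The proof is in Section VII. The rate here is $1/3$, which is the capacity [4]. The lower bound concerns these alphabets: over suitable finite fields, linear protocols attain the same rate.

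## IV. Proof of Conversion from NSS to Triangular NSS

Fix a point $o\in\mathcal S$. For $z\in\mathcal S$, let $T(z)=\{j:z_j\ne o_j\}$. For $J\subseteq[n]$, let $z|J$ be the point that equals $z$ on $J$ and $o$ elsewhere. Define the *signed cube*
$$\chi_z=\sum_{J\subseteq T(z)}(-1)^{|T(z)\setminus J|}\,\delta_{z|J}.$$
We prepare two lemmas.

**Lemma 1.** *Let $\Delta:\mathcal S\to\mathbb R$ have zero $B$-marginal for every $B\in\mathfrak B$. Then $\Delta$ is a linear combination of the $\chi_w$ with $T(w)\notin\mathfrak B$.*

*Proof.* Möbius inversion gives $\delta_z=\sum_{J\subseteq T(z)}\chi_{z|J}$. Hence $\Delta=\sum_wc_w\chi_w$, where $c_w$ is the sum of $\Delta(z)$ over all $z$ that agree with $w$ on $T(w)$. This is a value of the $T(w)$-marginal of $\Delta$, so it vanishes when $T(w)\in\mathfrak B$. ∎

**Lemma 2.** *Let $\Sigma$ be a triangular NSS protocol with share distributions $(\mu_\ell)$. Let $\ell_0\in\mathcal M$, let $\theta\in[0,1]$ be a dyadic rational, and let $w\in\mathcal S$ satisfy $T:=T(w)\notin\mathfrak B$. Let $\chi$ be $\chi_w$ or $-\chi_w$, and let $C^\pm$ be the set where $\chi=\pm1$. Then there is a triangular NSS protocol whose share distribution is*
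$$\mu_{\ell_0}+\frac{\theta}{2^{|T|-1}}\Big(\prod_{z\in C^-}\mu_{\ell_0}(z)\Big)\chi\tag{3}$$
*for the secret $\ell_0$, and $\mu_\ell$ for every other secret $\ell$.*

*Proof.* The set $T$ is nonempty because $\emptyset\in\mathfrak B$. Write $+$ for symmetric difference, and let $E\cong\mathbb F_2^{|T|-1}$ be the group of subsets of $T$ of even size. There are sets $c^+,c^-\subseteq T$, with sizes of opposite parity, such that
$$C^\pm=\{\,w|(a+c^\pm):a\in E\,\}.$$

*Construction.* The new dealer uses the following random bits, in this order:

1. a string $t$, on which we fix an event $\mathcal E$ of probability $\theta$;
2. strings $y^a\in\mathbb F_2^s$, one for each $a\in E$;
3. an element $\omega\in E$, written in a basis of $E$.

On secret $\ell$, the dealer computes $X^a=\Sigma(\ell,y^a)$ for all $a\in E$. Say that a *trade* occurs if
$$\ell=\ell_0,\qquad t\in\mathcal E,\qquad X^a=w|(a+c^-)\ \text{ for all }a\in E.$$
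The dealer outputs $w|(\omega+c^+)$ if a trade occurs, and $X^\omega$ otherwise.

*Distribution.* The vector $X^\omega$ has distribution $\mu_\ell$. For $\ell=\ell_0$, a trade has probability $\theta\prod_{z\in C^-}\mu_{\ell_0}(z)$ and is independent of $\omega$. Given a trade, $X^\omega$ is uniform on $C^-$, while the output is uniform on $C^+$. This gives (3).

*Triangularity.* Let $B\in\mathfrak B$. Since $T\notin\mathfrak B$, we can choose $j\in T\setminus B$. Put $a_B=c^++c^-+\{j\}$, which lies in $E$. If a trade occurs, then
$$X^{\omega+a_B}=w|(\omega+c^++\{j\}).$$
This agrees with the output outside coordinate $j$, and in particular on $B$.

Let $\omega'=\omega+a_B$ if a trade occurs, and $\omega'=\omega$ otherwise. In both cases, the shares of $B$ are
$$X^{\omega'}_B=\psi_B\big(\sigma_{B,\ell}(y^{\omega'})\big).$$
For fixed $\ell$, the map
$$\big(t,(y^a)_a,\omega\big)\longmapsto\big(t,(\sigma_{B,\ell}(y^a))_a,\omega'\big)$$
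is triangular, because the occurrence of a trade depends only on the bits that precede $\omega$. The shares of $B$ are obtained from its value by the function
$$\big(t,(\tilde y^a)_a,\omega'\big)\longmapsto\psi_B(\tilde y^{\omega'}),$$
which does not depend on $\ell$. This is (1). ∎

*Proof of Theorem 1.* Let $\mathcal K\subseteq\mathbb R^{\mathcal M\times\mathcal S}$ be the closure of the set of families of share distributions of triangular protocols. We must show that $(P_\ell)\in\mathcal K$.

A dealer who ignores the secret is triangular, and distributions with dyadic probabilities are dense. So $\mathcal K$ contains every family of distributions that is constant in $\ell$. By Lemma 2 and continuity, $\mathcal K$ is closed under the operation (3) for every real $\theta\in[0,1]$.

Fix $\eta\in(0,1)$ and put
$$\nu_\ell=(1-\eta)P_\ell+\eta\,\mathrm{Unif}(\mathcal S),\qquad \delta=\frac{\eta}{2|\mathcal S|},\qquad c_0=\frac{\delta^{2^{n-1}}}{2^{n-1}}\le\delta.$$
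Every entry of every $\nu_\ell$ is at least $2\delta$. The closure under (3) gives the following rule.

> If $(\mu_\ell)\in\mathcal K$ and every entry of $\mu_{\ell_0}$ is at least $\delta$, then adding $c\chi_w$ to $\mu_{\ell_0}$ keeps the family in $\mathcal K$, provided that $|c|\le c_0$ and $T(w)\notin\mathfrak B$.

Start from the constant family $\mu_\ell=\nu_0$, and fix $\ell_0\neq0$. By perfect secrecy and Lemma 1,
$$\nu_{\ell_0}-\nu_0=\sum_{w:\,T(w)\notin\mathfrak B}c_w\chi_w.$$
Choose a positive integer $N\ge\sum_w|c_w|/c_0$. Perform $N$ rounds. In each round, add the terms $(c_w/N)\chi_w$ to $\mu_{\ell_0}$ one at a time.

At the start of a round, $\mu_{\ell_0}$ is a convex combination of $\nu_0$ and $\nu_{\ell_0}$, so its entries are at least $2\delta$. During the round, no entry changes by more than $c_0\le\delta$. The rule therefore applies at every step, and after $N$ rounds we have $\mu_{\ell_0}=\nu_{\ell_0}$.

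Doing this for each $\ell_0$ in turn shows that $(\nu_\ell)\in\mathcal K$. Since $\mathcal K$ is closed, letting $\eta\to0$ finishes the proof. ∎

## V. Proof of Conversion from Triangular NSS to SPIR

*Proof of Theorem 2.* We treat the answers, the user secrecy, and the cost separately.

*Correctness and server secrecy.* For fixed $R$ and $x$, the map $u\mapsto Y^R(x,u)$ is triangular. Hence $Y^R(x,U)$ is uniform, and the answers $\Sigma(x_k,Y^R(x,U))$ have distribution $P_{x_k}$. This is server secrecy. The decoders of $\Sigma$ recover $x_k$ with error at most $\alpha$.

*User secrecy.* Fix $k$ and $B\in\mathfrak B$, and write
$$\sigma_{B,\ell}(y)_i=y_i+\tau_i(\ell,y_{<i}).$$
The vector $Y^R(x,u)_{<i}$ depends on $u$ only through $p=u_{<i}$. Denote it by $Y^R_p(x)$. It depends on $R$ only through the elements $R_{i',p'}$ with $i'<i$. Define
$$R'_{i,p}(x)=R_{i,p}(x)+\tau_i\big(x_k,Y^R_p(x)\big).\tag{4}$$

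By (2), the last term of (4) has degree at most
$$1+\sum_{i'<i}2^{i'-1}=2^{i-1}.$$
So $R'_{i,p}\in\mathcal P_{2^{i-1}}$. The equations (4) can be solved for $R$ in the order $i=1,\dots,s$. Thus $R\mapsto R'$ is a permutation of the user's randomness space, and $R'$ is uniform.

By (4), $\sigma_{B,x_k}(Y^R(x,u))=Y^{R'}(x,u)$. Together with (1), this gives
$$F_B(x,u)=\psi_B\big(Y^{R'}(x,u)\big)\qquad\text{for all }x,u.$$
Hence the distribution of the whole function $F_B$ does not depend on $k$. Monomial expansions are unique, so $Q_B$ is determined by $F_B$. This proves user secrecy.

*Cost.* By (2), each bit of $F_j(\cdot,u)$ has degree at most $1+\sum_{i\le s}2^{i-1}=2^s$. It therefore has at most $(mf)^{2^s}$ coefficients, which gives the upload bound.

The coefficient of a monomial supported on $I$ is a sum of $2^{|I|}$ values of the function, by Möbius inversion. Each value can be computed in time polynomial in $f$. So the user computes the queries in polynomial time, and the servers evaluate them in polynomial time. ∎

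## VI. Proof of the Equivalence

The direction from SPIR to NSS is the conversion of Song and Hayashi [4]. We include a short proof for the present definitions.

**Lemma 3.** *In a SPIR protocol, let $B\in\mathfrak B$ and let $q_B$ be a value of $Q_B$ that occurs. The distribution of the answers of $B$ to $q_B$ does not depend on $x$.*

*Proof.* By user secrecy, $q_B$ occurs both for $k=1$ and for $k=2$. By server secrecy, the distribution is a function of $x_1$ alone, and also a function of $x_2$ alone. Hence it is constant. ∎

*Proof of Theorem 3.* For (a)⇒(b), apply Theorem 1 with $\epsilon$ smaller than the gap between $\alpha$ and the error, and keep the decoders. The implication (b)⇒(c) is Theorem 2, and (c)⇒(d) is immediate.

For (d)⇒(a), fix $k=1$ and any $r$. Let the shares of $\ell$ be the answers on the files $(\ell,0,\dots,0)$, with the seed as the dealer's randomness. Lemma 3 gives perfect secrecy, and the error does not increase. ∎

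*Proof of Corollary 1.* The equality of the capacities follows from (a)⇔(c)⇔(d).

*(i)* Choose $\varrho'$ and $\xi\in(0,1)$ with
$$\varrho<(1-\xi)^2\varrho',\qquad \varrho'<C_{\rm NSS}.$$
We use a standard fact on concatenated codes [15]. There is $\eta>0$ such that, for every large length $b$, some binary code of rate at least $1-\xi$ can be encoded, and decoded from $\eta b$ errors, in polynomial time.

Take an NSS protocol of rate at least $\varrho'$, error less than $\eta/2$, and $\log m\ge1/\xi$. The last condition is arranged by running $\lceil1/\xi\rceil$ independent copies of a protocol with sufficiently small error. Then $e:=\lfloor\log m\rfloor\ge(1-\xi)\log m$. Let $\Pi_f$ be the SPIR protocols that Theorem 3 provides with these alphabets and error less than $\eta/2$.

Split each $L$-bit file into $e$ parts, padding if necessary. Encode each part with the code of length
$$b=\frac{L}{(1-\xi)e}+O(1).$$
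The $i$-th bits of the $e$ codewords form one symbol of $\mathcal M$. This gives $b$ databases in $\mathcal M^f$.

As is usual for long files [1], the user sends a single query of $\Pi_f$. The servers answer it on all $b$ databases, with independent seeds. Both secrecy conditions are inherited from $\Pi_f$.

For fixed $k,r,x$ and $A\in\mathfrak A$, the $b$ symbols are decoded wrongly independently, each with probability at most $\eta/2$. By Hoeffding's inequality,
$$\Pr[\text{more than }\eta b\text{ symbols are wrong}]\le\exp(-\eta^2b/2).\tag{5}$$
Outside this event, the code recovers the file. The download is at most
$$\frac{b\log m}{\varrho'}\le\frac{L}{(1-\xi)^2\varrho'}+O(1).$$
The upload is polynomial in $f$ and independent of $L$. For large enough $c$ and all $L\ge f^c$, the total is at most $L/\varrho$.

*(ii)* Call a tuple of $b$ seeds *bad for $x$* if the event in (5) occurs for some triple $(k,r,A)$. The logarithm of the number of triples is polynomial in $f$. So, after increasing $c$ and decreasing $\zeta$, the union bound shows that a bad tuple has probability at most $2^{-\zeta L}<1$.

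All servers know $x$ and the seeds. When the tuple is bad, they replace it by the lexicographically first tuple that is not bad. Decoding now always succeeds. The queries are unchanged, and the distribution of the answers moves by at most $2^{-\zeta L}$. ∎

**Remark 2.** The servers may also always use the first tuple that is not bad. This gives ordinary PIR with the same communication, zero error, perfect user secrecy and no shared randomness.

## VII. Proof of the Lower Bound for Zero Error

*Proof of Theorem 4(i).* Two orthogonal Latin squares $\Lambda,\Lambda'$ of order $10$ exist [16]. The map
$$\Sigma(\ell,u)=\big(u,\Lambda(\ell,u),\Lambda'(\ell,u)\big)$$
is a zero-error NSS protocol. Apply Remark 1 and Theorem 3. ∎

For (ii), fix a zero-error SPIR protocol, and identify all alphabets with $\mathcal M=\{0,\dots,9\}$. The decoders may vary with the query.

A *vertex* is a pair $v=(j,q_j)$ such that the query $q_j$ occurs. Write $D_v(x,u)=g_j(q_j,x,u)$. Each pair $(k,r)$ gives a *triangle* $(v_1,v_2,v_3)$ with *label* $k$. By user secrecy, every vertex lies in a triangle of every label. We bound the number of vertices from below.

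**Lemma 4.** *Each map $D_v(x,\cdot)$ is onto $\mathcal M$. For each triangle with label $k$, there are permutations $\lambda^a_{ij}$ of $\mathcal M$, for $a\in\mathcal M$ and $i\ne j$, such that*
$$D_{v_j}(x,u)=\lambda_{ij}^{x_k}\big(D_{v_i}(x,u)\big)\qquad\text{for all }x,u.$$
*They satisfy $\lambda^a_{ji}=(\lambda^a_{ij})^{-1}$ and $\lambda^a_{23}\lambda^a_{12}=\lambda^a_{13}$. For each $d$, the map $a\mapsto\lambda^a_{ij}(d)$ is a bijection.*

*Proof.* Let $P_a$ be the distribution of the triangle's answers when $x_k=a$. By Lemma 3, its one-server marginals do not depend on $a$. Take a value $d$ of $D_{v_i}$ that has positive probability, and consider the ten sets
$$\{d':P_a(D_{v_i}=d,\ D_{v_j}=d')>0\},\qquad a\in\mathcal M.$$
They are nonempty. They are pairwise disjoint, since $\{i,j\}$ decodes without error. Hence they are singletons and cover $\mathcal M$.

In particular, every value of $D_{v_j}$ has positive probability. This holds for every $j$, so $d$ may be any element of $\mathcal M$. Define $\lambda^a_{ij}(d)$ as the element of the $a$-th set. All the claims follow. ∎

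The next lemma is where the number ten is used. It is a parity argument of the kind familiar for Latin squares of order $2$ modulo $4$.

**Lemma 5.** *If a permutation $\kappa$ of $\mathcal M$ commutes with all the $\lambda_{ij}^a$ of one triangle, then $\kappa$ is the identity.*

*Proof.* Otherwise, after replacing $\kappa$ by a power, we may assume that it has prime order $p$. If $\kappa$ fixed a point $d$, it would fix every $\lambda^a_{12}(d)$, and hence every point. So $\kappa$ has no fixed point, and $p\in\{2,5\}$.

Suppose that $p=5$. Each $\lambda^a_{ij}$ either preserves or exchanges the two orbits of $\kappa$. Since $a\mapsto\lambda^a_{ij}(d)$ is a bijection, it exchanges them for exactly five values of $a$. The three pairs $i<j$ thus give $15$ exchanges. But $\lambda^a_{23}\lambda^a_{12}=\lambda^a_{13}$ shows that each $a$ contributes an even number. This is a contradiction.

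Suppose that $p=2$. Colour $\mathcal M$ with two colours so that $\kappa$ exchanges the colours. The $100$ triples $(d,\lambda_{12}^a(d),\lambda_{13}^a(d))$ form $50$ orbits under $\kappa$.

For each pair $i<j$, these triples project bijectively onto $\mathcal M^2$. So exactly $50$ triples, forming $25$ orbits, have different colours in positions $i$ and $j$. Summing over the three pairs gives $75$. But in any triple the number of differently coloured pairs is $0$ or $2$. This is again a contradiction. ∎

*Proof of Theorem 4(ii).* Fix a vertex $v_0$. Let $V$ be the set of vertices connected to it by chains of triangles. By Lemma 4, for each $v\in V$ and each $x$ there is a permutation $\pi_v(x)$ with
$$D_v(x,u)=\pi_v(x)\big(D_{v_0}(x,u)\big)\qquad\text{for all }u.$$
It is unique because $D_{v_0}(x,\cdot)$ is onto.

Relabel the answers of each $v\in V$ by $\pi_v(0)^{-1}$. The result is again a zero-error SPIR protocol, and now $\pi_v(0)=\mathrm{id}$. For every triangle in $V$ with label $k$,
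$$\pi_{v_j}(x)=\lambda^{x_k}_{ij}\,\pi_{v_i}(x),\qquad\lambda^0_{ij}=\mathrm{id}.\tag{6}$$

Let $\pi^h_v$ be the restriction of $\pi_v$ to $\mathcal M^h\times\{0\}^{f-h}$. Call a nonempty set $W\subseteq V$ *$h$-closed* if it contains every triangle of label at most $h$ that meets it. Let $N_h$ be the minimum of $|\{\pi_v^h:v\in W\}|$ over all $h$-closed sets $W$.

For $a\ne0$ we have $\lambda^a_{ij}\ne\mathrm{id}$. So the three vertices of a triangle with label $1$ have distinct $\pi^1_v$, and $N_1\ge3$. We claim that
$$N_{h+1}\ge N_h^{3/2}\qquad(1\le h<f).\tag{7}$$

Let $W$ be $(h+1)$-closed. For $x\in\mathcal M^h$ and $a\in\mathcal M$, define
$$z_v(x,a)=\pi^h_v(x)^{-1}\,\pi_v^{h+1}(x,a).$$
Let $Z$ be the number of distinct functions $z_v$ with $v\in W$. By (6), the three vertices of a triangle with label at most $h$ have the same $z_v$. Hence every nonempty set
$$W_z=\{v\in W:z_v=z\}$$
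is $h$-closed, and carries at least $N_h$ distinct functions $\pi^h_v$. Since $\pi_v^{h+1}$ determines both $z_v$ and $\pi_v^h$,
$$|\{\pi_v^{h+1}:v\in W\}|\ge Z\,N_h.\tag{8}$$

Next we bound $Z$. Fix a nonempty $W_z$. For each $v\in W_z$, choose a triangle with label $h+1$ through $v$, and call its other vertices $v'$ and $v''$. They lie in $W$. Let $\lambda^a$ and $\tilde\lambda^a$ be the permutations of this triangle that lead from $v$ to $v'$ and from $v$ to $v''$. By (6),
$$z_{v'}(x,a)\,z(x,a)^{-1}=\pi^h_v(x)^{-1}\lambda^a\,\pi^h_v(x),$$
$$z_{v''}(x,a)\,z(x,a)^{-1}=\pi^h_v(x)^{-1}\tilde\lambda^a\,\pi^h_v(x).$$

Setting $x=0$ shows that the pair $(z_{v'},z_{v''})$ determines all $\lambda^a$ and $\tilde\lambda^a$. It then determines every $\pi^h_v(x)$. Indeed, suppose that two permutations $\pi$ and $\hat\pi$ conjugate all $\lambda^a$ and $\tilde\lambda^a$ in the same way. Then $\hat\pi\pi^{-1}$ commutes with them, hence with all the permutations of the triangle, and it is the identity by Lemma 5.

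There are at most $Z^2$ such pairs, and at least $N_h$ functions $\pi_v^h$ on $W_z$. So $Z^2\ge N_h$, and (8) gives (7).

Finally, $V$ is $f$-closed, so
$$\sum_{j=1}^3|\mathcal Q_j|\ge|V|\ge N_f\ge3^{(3/2)^{f-1}}.$$
Thus some server has $\log|\mathcal Q_j|\ge\big((3/2)^{f-1}-1\big)\log3$. ∎

## VIII. Examples of Constructions

### A. Protocols that are already triangular

Let $\Sigma(\ell,y)=G'\ell+G''y$ be a linear NSS protocol over $\mathbb F_2$. Perfect secrecy means that, for each $B\in\mathfrak B$, we have $G'_B=G''_BH_B$ for some matrix $H_B$. This is the rejection condition for the span programs of [4]. Then
$$\Sigma_B(\ell,y)=G''_B(y+H_B\ell),$$
so (1) holds with translations.

Nonconstant shifts appear in the two-party protocol with shares $y$ and $y+\ell$ in $\mathbb Z_{2^s}$. Addition of $\ell$ is triangular, because each carry depends only on lower bits.

In both examples Theorem 2 applies directly, and no error is added.

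### B. A polynomial-time protocol that beats every linear protocol

A SPIR protocol is *linear* if its alphabets and seed space are vector spaces over a finite field, and the answers to each query are linear in $(x,U)$. We use two published facts about perfect access structures, where $\mathfrak B$ is the complement of $\mathfrak A$.

- Kapre [5, Theorem 1 and Section 4] gives a perfect access structure $\Gamma$ on $175$ participants, each of whom turns some forbidden set into an authorized one. It has zero-error protocols with $\max_j\log|\mathcal S_j|/\log m$ arbitrarily close to $1$. In every zero-error protocol for its dual, some share has entropy at least $(1+1/1925)\log m$.
- The optimal ratio of the largest share to the secret among linear protocols is the same for an access structure and its dual [17, Claim 14].

**Corollary 2.** *For the access structure $\Gamma$, every linear SPIR protocol with error less than $1/2$ has rate at most $1/(175+1/1925)$. The protocols of Corollary 1(i) achieve every rate below $1/175$, with the upload included.*

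*Proof.* The first fact gives $C_{\rm NSS}\ge1/175$, which proves the second claim.

Consider a linear SPIR protocol and a fixed query. For uniform files, $x_k$ is uniform on a coset of a fixed subspace, given $D_A$. So error less than $1/2$ forces zero error.

The conversion in Section VI then gives a zero-error linear NSS protocol of the same rate. Each share has length at least $\log m$, since its holder turns some forbidden set into an authorized one. By the two facts above, one share has length at least $(1+1/1925)\log m$. ∎

## IX. Conclusion

When an arbitrarily small error is allowed, secret sharing with perfect secrecy is equivalent to SPIR with polynomial upload. This holds for every access structure and every choice of alphabets. Triangular protocols play the role that span programs play in the linear case. With zero error and prescribed alphabets, the equivalence can require exponential upload.

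Two questions remain open. First, Corollary 1 leaves either an exponentially small error or an exponentially small leakage to the user. We do not know whether both can be zero, with polynomial upload, at every rate below the zero-error NSS capacity. Second, we do not know whether the exponent of $f$ can be made independent of the NSS protocol and the error.
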